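# One-Way Oversquashing in Simplicial Message-Passing: A Classification of Reciprocal Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the standard shift operators on an undirected graph, the influence of one vertex on another equals the reverse influence up to degree factors. Simplicial message passing has a directed influence graph, which raises the question of whether its asymmetry stays bounded or accumulates with distance. We answer this for all 32 schemes obtained by choosing a subset of the four adjacency relations and sum or mean aggregation. Seventeen are reciprocal in every dimension. Ten become exponentially asymmetric in dimension two, and five do so already on trees. In particular, lifting a tree of maximum degree four can make sensitivity constant in one direction and exponentially small, at every depth, in the other. It also raises the commute time from quadratic to exponential. We determine how much rewiring is needed to undo this, and give a normalization that avoids it.

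## 1 Introduction

Topological deep learning often begins by lifting a graph to a simplicial complex and passing messages between its simplices (Bodnar et al., 2021b). One hope for this construction is that it eases oversquashing, the loss of sensitivity between distant nodes (Alon & Yahav, 2021; Topping et al., 2022).

On graphs, oversquashing has been explained through effective resistance and commute time (Black et al., 2023; Di Giovanni et al., 2023). These explanations use the reversibility of the usual shift operators. Reversibility makes influence essentially the same in both directions, and it bounds commute times by $O(n^2)$ on connected graphs with $n$ vertices and bounded degree.

Taha et al. (2025) extended sensitivity analysis to simplicial complexes through the *influence graph*. This graph is directed even when the data are undirected. We ask whether that direction matters: **can lifting an undirected graph make information travel in one direction only?**

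**Contributions.**

- **Structural:** We find, for each standard scheme, the exact dimension at which influence can become exponentially asymmetric (Theorem 3.1). Irreversibility is not the criterion, since some irreversible schemes have a hidden symmetry (Proposition 3.2).
- **Quantitative:** Every asymmetric scheme with mean aggregation has exponential commute times on lifts of bounded-degree planar graphs (Theorem 3.4).
- **Practical:** Restoring polynomial hitting times takes $\Theta(n/\log n)$ new connections in the worst case. A different normalization needs none (Section 4).

**Related Work.** Higher-order random walks are known to be irreversible in some cases (Chitra & Raphael, 2019; Martínez-Martínez & Sevilla, 2026). Appendix A compares these and other results with ours.

Section 2 sets up the question, Section 3 answers it, and Section 4 treats remedies. Proofs are in Appendix B, and Appendix C contains an explicit example.

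## 2 Influence Graphs are Directed

### 2.1 Schemes and Influence Matrices

Let $\mathcal K$ be a simplicial complex. Write $\sigma\prec\tau$ if $\sigma\subset\tau$ and $|\tau|=|\sigma|+1$. Distinct simplices $\sigma,\tau$ are *lower neighbors* if $\delta\prec\sigma,\tau$ for some $\delta\in\mathcal K$. They are *upper neighbors* if $\sigma,\tau\prec\delta$ for some $\delta\in\mathcal K$. Put
$$d_\sigma=|\{\tau:\sigma\prec\tau\}|,\qquad m_\sigma=\sum_{\delta\prec\sigma}(d_\delta-1).$$
Thus $d_v$ is the degree of a vertex $v$, and $m_\sigma$ counts lower neighbors.

As in Taha et al. (2025), a simplex $\sigma$ can receive messages over four relations:

- the boundary $\mathcal B$, from each $\tau\prec\sigma$;
- the co-boundary $\mathcal C$, from each $\tau\succ\sigma$;
- lower adjacency $\downarrow$, from each pair $(\tau,\sigma\cap\tau)$ with $\tau$ a lower neighbor;
- upper adjacency $\uparrow$, from each pair $(\tau,\sigma\cup\tau)$ with $\tau$ an upper neighbor.

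A *scheme* consists of a subset of these relations, with indicators $b,c,\ell,u\in\{0,1\}$, and an aggregation rule. *Sum* aggregation gives each message weight one. *Mean* aggregation averages within each relation, and so satisfies their row-normalization assumption (Assumption 2).

The *aggregated influence matrix* $M$ records the total weight of the messages to $\sigma$ that involve $\tau$:

| Position of $\tau$ | $M_{\sigma\tau}$, sum | $M_{\sigma\tau}$, mean |
|---|---|---|
| $\tau\succ\sigma$ | $c+u\lvert\sigma\rvert$ | $(c+u)/d_\sigma$ |
| $\tau\prec\sigma$ | $b+\ell(d_\tau-1)$ | $b/\lvert\sigma\rvert+\ell(d_\tau-1)/m_\sigma$ |
| lower neighbor | $\ell$ | $\ell/m_\sigma$ |
| upper neighbor | $u$ | $u/(\lvert\sigma\rvert d_\sigma)$ |

The last two rows add when both apply, and $0/0=0$. The influence graph has weights
$$B=\gamma I+M.$$

Suppose that the update and message functions have Jacobians of induced 1-norm at most $\alpha$ and $\beta$ in each argument. Suppose also that $\gamma$ is at least the total message weight at every simplex, including its message to itself. Lemma 3.2 of Taha et al. (2025) and its proof give
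$$\left\|\partial\mathbf h^{(t)}_\sigma/\partial\mathbf h^{(0)}_\tau\right\|_1\le(\alpha\beta)^t(B^t)_{\sigma\tau}.\tag{1}$$
Moreover, $B^t$ is the exact Jacobian of the linear model $\mathbf h\mapsto B\mathbf h$.

Our results hold for any fixed $\gamma\ge1$. The positive constants $C$ and $\kappa$ may depend on $\gamma$, the scheme and a degree bound $\Delta$, and may change from line to line.

### 2.2 Reciprocity and Rectification

**Definition 2.1.** A scheme is *reciprocal in dimension $d$* if for every $\Delta$ there is a $C$ such that
$$(B^t)_{xy}\le C\,(B^{t+2})_{yx}.$$
This must hold for all $t\ge0$, all complexes of dimension at most $d$ with vertex degrees at most $\Delta$, and all vertices $x,y$ of degree at least two.

It is *rectifying in dimension $d$* if there are $\Delta$ and $\kappa$ with the following property. For every large $t$, some planar graph with $O(t)$ vertices and degrees at most $\Delta$ has a clique complex of dimension at most $d$ in which
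$$(B^t)_{xy}\ge e^{\kappa t}(B^{t+2})_{yx}>0$$
for two vertices $x,y$ of degree at least two.

The two properties exclude each other. The two extra layers absorb local detours. Leaves are left out because they send no messages under $\{\mathcal C,\downarrow\}$. The order $e^{\kappa t}$ is the largest possible, since the positive entries of $B^t$ lie between $C^{-t}$ and $C^t$.

> **Takeaway Message 1 (Structural).** Asymmetry of a single layer may or may not compound over many layers. Reciprocity and rectification are the two extreme outcomes.

## 3 One-Way Oversquashing in Simplicial Message-Passing

### 3.1 Classification

Call a scheme *coupled* if $b+\ell>0$ and $c+u>0$, so that messages move both up and down in dimension.

**Theorem 3.1 (Reciprocity Thresholds).** *Every scheme has a threshold $d^*\in\{1,2,\infty\}$. It is reciprocal in all dimensions $d<d^*$, with $C=\Delta^2$, and rectifying in all dimensions $d\ge d^*$. The thresholds are:*

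| Relations | Number of sets | Sum | Mean |
|---|---|---|---|
| not coupled | 7 | $\infty$ | $\infty$ |
| coupled, without $\downarrow$ | 3 | $\infty$ | 2 |
| $\{\mathcal C,\downarrow\}$ | 1 | 2 | 2 |
| all other coupled sets | 5 | 2 | 1 |

Thus no scheme has intermediate, say polynomial, worst-case asymmetry. The scheme of CIN (Bodnar et al., 2021a) sums over $\{\mathcal B,\uparrow\}$ and is reciprocal on all simplicial complexes. The scheme of CIN++ (Giusti et al., 2024) adds $\downarrow$ and rectifies in dimension two. Appendix B.1 deduces the theorem from the next three results.

### 3.2 The Impact of Lower Adjacency

Take sum aggregation with $\ell=u=1$, and adjacent vertices $v,v'$. The cycle $v\to v'\to vv'\to v$ has weight $(c+1)(d_v+b-1)$ in $M$, while its reversal has weight $(c+1)(d_{v'}+b-1)$. If the degrees differ, no positive diagonal scaling symmetrizes $M$. Nevertheless, in dimension one these discrepancies cannot accumulate.

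**Proposition 3.2 (Hidden Symmetry).** *Consider sum aggregation with $\ell=u=1$ on a complex of dimension at most one. Then $(B^t)_{xy}\le(B^{t+2})_{yx}$ for all $t$ and all vertices $x,y$ of degree at least two.*

No degree bound is needed. The proof uses a non-diagonal symmetrizer that is local and has nonnegative columns at these vertices.

Triangles destroy this symmetry. The *diamond chain* has vertices $p_i,r_i,s_i$ for $i\in\mathbb Z$, and is generated by the triangles $p_iq_ir_i$ and $p_ir_is_i$, where $q_i=p_{i+1}$. It is the clique complex of a planar graph of maximum degree five.

**Proposition 3.3.** *Every coupled sum scheme containing $\downarrow$ is rectifying on finite segments of the diamond chain.*

Appendix B.2 proves both propositions.

### 3.3 The Impact of Normalization

For mean aggregation we can say more. Call a complex *admissible* if it is connected, all its maximal simplices have the same dimension $d\ge1$, and every simplex of positive dimension has a lower neighbor.

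On such a complex, the total weight in $M$ from a $k$-simplex to all $j$-simplices depends only on $k$ and $j$. It equals $\bar M_{kj}$, where $\bar M$ is tridiagonal with
$$\bar M_{k,k+1}=c+u,\qquad \bar M_{k,k-1}=b+\ell,\qquad \bar M_{kk}=\ell\,\mathbf 1_{k>0}+u\,\mathbf 1_{k<d}.$$
For a coupled scheme, let $\bar\lambda$ and $h$ be the Perron eigenvalue and right eigenvector of $\bar M$. Then $B$ has spectral radius $\rho=\gamma+\bar\lambda$, and
$$P_{\sigma\tau}=\frac{B_{\sigma\tau}\,h_{\dim\tau}}{\rho\,h_{\dim\sigma}}$$
is stochastic. We call it the *influence walk*. For vertices, $P^t_{xy}=\rho^{-t}(B^t)_{xy}$ is the normalized sensitivity of $x$ to the input at $y$.

**Theorem 3.4 (One-Way Oversquashing).** *Consider a mean scheme with a finite entry $d^*$ in the table. For every large $n$ there is a planar graph $G_n$ with $\Theta(n)$ vertices and bounded degree whose clique complex is admissible of dimension $d^*$. It has vertices $x,y$ of degree at least two such that:*

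1. *$P^t_{yx}\le Ce^{-\kappa n}$ for every $t$;*
2. *$P^t_{xy}\ge1/C$ for every $t\ge Cn$;*
3. *the commute time between $x$ and $y$ is $e^{\Theta(n)}$.*

*If $d^*=1$, then $G_n$ is a tree. If all four relations are used, it can have maximum degree four.*

Appendix B.3 contains the proof. Combining part 1 with (1), every network covered by (1) satisfies
$$\left\|\partial\mathbf h^{(t)}_y/\partial\mathbf h^{(0)}_x\right\|_1\le C(\alpha\beta\rho)^te^{-\kappa n}.$$
When $\alpha\beta\rho\le1$, no choice of depth removes this suppression.

Compare the lazy random walk on $G_n$ itself. Its transition probabilities between $x$ and $y$ are at most $Ce^{-\kappa n^2/t}$ in both directions (Carne, 1985), and they converge to $\Theta(1/n)$. So the same lift improves one direction exponentially at linear depth, and worsens the other exponentially at large depth.

**Remark 3.5.** For $d^*=1$, the proof allows arbitrary positive weights on the relations in use, with a tree and degree bound that depend on the weights. It also applies when all four relations are treated as binary and averaged separately, as in R-GCN (Schlichtkrull et al., 2018).

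> **Takeaway Message 2 (Quantitative).** Averaging each relation separately can turn an undirected tree into a one-way channel. The resulting commute times are exponentially larger than those of any unweighted graph of the same size.

## 4 Rewiring and Renormalization

The rewiring heuristic of Taha et al. (2025) adds pairs of simplices as a new relation, chosen from the *collapsed adjacency matrix*. Off the diagonal, that matrix is the sum version of $M$. By Theorem 3.1 it is reciprocal on trees, so it does not show the asymmetry of Theorem 3.4.

Even optimally chosen pairs are needed in large numbers. We model rewiring as follows: at an endpoint of new pairs, the walk follows a uniformly chosen one with probability $1/2$, and otherwise steps according to $P$.

**Proposition 4.1 (Cost of Rewiring).** *Fix a mean scheme with finite threshold, and let $1\le k\le n$. Consider admissible complexes of dimension $d^*$ with bounded degree and $\Theta(n)$ vertices.*

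1. *On some such clique complex, every rewiring with $k$ pairs leaves an expected hitting time of at least $e^{\kappa n/k}/C$ between two vertices.*
2. *On every such complex, some rewiring with at most $k$ pairs makes all expected hitting times at most $k^Ce^{Cn/k}$.*

Polynomial hitting times therefore cost $\Theta(n/\log n)$ pairs in the worst case.

It is cheaper to change the weights. Define *balanced* aggregation by modifying sum aggregation in two steps:

1. For each $\delta\prec\sigma$, give weight $1/d_\delta$ to every lower message $(\tau,\delta)$ with $\tau\succ\delta$, now including $\tau=\sigma$.
2. Divide all weights at $\sigma$ by the row sum of the resulting influence matrix.

**Proposition 4.2 (Balanced Aggregation).** *For any coupled set of relations, balanced aggregation is reciprocal in every dimension. On a connected complex with at least one edge, its influence matrix is a reversible transition matrix. If degrees are at most $\Delta$, its commute times between vertices are within a factor $C$ of those of the underlying graph.*

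Appendix B.4 proves both propositions.

> **Takeaway Message 3 (Practical).** Averaging lower messages within each shared face, and then normalizing all relations together, removes one-way oversquashing without connecting any new pair of simplices.

## 5 Discussion and Conclusions

The direction of the influence graph can have exponentially large effects. Whether it does is decided by the relations, the aggregation rule and the dimension. For rectifying schemes, a symmetric quantity such as effective resistance cannot give the order of the influence in both directions.

The results have limits. They concern $B^t$, which is exact for a linear model and an upper bound for nonlinear ones, so a trained network with a reciprocal scheme can still have asymmetric Jacobians. The full classification uses unit relation weights. The rates $\kappa$ are not optimized and may be small, and we have not measured the effect on data. Natural next steps are a classification for all relation weights and an extension to cell complexes.

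# Appendix

## A Related Work

**Oversquashing.** Di Giovanni et al. (2023) and Black et al. (2023) relate sensitivity to commute time and resistance for reversible graph operators. Taha et al. (2025) introduced the matrices studied here and the bound (1), and called for tools suited to directed influence graphs. Their bounds do not compare the two directions of influence.

**Higher-Order Random Walks.** Chitra & Raphael (2019) showed that edge-dependent vertex weights can make hypergraph walks irreversible. The closest work is by Martínez-Martínez & Sevilla (2026). They observe that a mixture of lower and upper walks on edges need not be reversible, and find numerical slowdowns on random complexes with a complete 1-skeleton. To our knowledge, neither an exponential lower bound nor a classification was known for simplicial message passing. Febbe et al. (2026) study the reversible walk on the Hasse diagram, which is the $\{\mathcal B,\mathcal C\}$ case of balanced aggregation.

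**Ratchets.** That a mixture of unbiased walks can drift is Parrondo's paradox (Harmer & Abbott, 1999; Pyke, 2002). Avin et al. (2008) obtained exponential hitting times on undirected graphs that change over time. Our mean schemes form such a ratchet from a single static, unweighted graph. The exponential tilt in Appendix B.2 is standard, and appears as the imaginary gauge field of Hatano & Nelson (1996). The drift estimates in Lemma B.1 use standard Lyapunov-function arguments.

## B Proofs

Let $A$, $D$ and $N$ be the adjacency, degree and unsigned vertex–edge incidence matrices of the underlying graph. Then $NN^\top=A+D$. A *step* $\sigma\to\tau$ refers to the entry $M_{\sigma\tau}$.

### B.1 Proofs for Section 3.1

*Proof of Theorem 3.1.* Suppose that $\Pi$ is diagonal and $\Pi M$ is symmetric. Then $\Pi B^t$ is symmetric. Also $B^{t+2}\ge B^t$ entrywise. So reciprocity holds with $C=\Delta^2$ whenever $1\le\Pi_v\le\Delta^2$ at all vertices of degree at least two.

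The table in Section 2.1 gives such a $\Pi$ in the following coupled cases:

| Scheme | Dimension | $\Pi$ |
|---|---|---|
| sum, $\ell=0$ | any | $\Pi_\sigma=\prod_{j=1}^{\lvert\sigma\rvert-1}(c+uj)$ |
| sum, $\ell=1$, $u=0$ | $\le1$ | $\Pi_v=d_v+b-1$, $\ \Pi_e=1$ |
| mean, $\ell=0$ | $\le1$ | $\Pi_v=d_v$, $\ \Pi_e=2(c+u)$ |
| mean, $\{\mathcal C,\downarrow\}$ | $\le1$ | $\Pi_v=d_v(d_v-1)$, $\ \Pi_e=m_e$ |

If the scheme is not coupled, $M$ is block triangular with respect to dimension. The vertex block of $B^t$ is then $(\gamma I+uA)^t$ or $(\gamma I+uD^{-1}A)^t$, and the same argument applies to this block. Proposition 3.2 covers the remaining reciprocal cases.

Proposition 3.3 covers the rectifying sum schemes. For the mean schemes, apply Theorem 3.4 with $n=\lfloor t/C'\rfloor$ for a large constant $C'$. This gives $(B^t)_{xy}\ge C^{-1}e^{\kappa n}(B^{t+2})_{yx}$. The last entry is positive by property (R) in Appendix B.3. ∎

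### B.2 Proofs for Section 3.2

Put $\Omega=D+(b-1)I$.

*Proof of Proposition 3.2.* Order vertices before edges. Write $M$ in blocks, and define a symmetric matrix $T$:
$$M=\begin{pmatrix}A&(c+1)N\\ N^\top\Omega&N^\top N-2I\end{pmatrix},\qquad T=\begin{pmatrix}-I&N\\ N^\top&-\frac{b+1}{c+1}I\end{pmatrix}.$$
Using $NN^\top=A+D$, we get
$$MT=\begin{pmatrix}cA+(c+1)D&(A-(b+1)I)N\\ N^\top(A-(b+1)I)&N^\top\Omega N-\frac{b+1}{c+1}(N^\top N-2I)\end{pmatrix}.$$
This is symmetric, so $MT=TM^\top$. Hence $f(M)T$ is symmetric for every polynomial $f$. In particular, $B^tS$ is symmetric for $S=(M+bI)T$. The vertex columns of $S$ are
$$\begin{pmatrix}cA+(c+1)D-bI\\ N^\top(A-I)\end{pmatrix}.$$

Let $d_v\ge2$. We claim that $S_{vv}\ge1$ and that $0\le S_{\sigma v}\le(B^2)_{\sigma v}$ for all $\sigma$. Note that $B^2\ge M+M^2$.

- For a vertex $v'\ne v$, we have $S_{v'v}=cA_{v'v}\le M_{v'v}$.
- On the diagonal, $1\le(c+1)d_v-b\le(M^2)_{vv}$, by the walks $v\to e\to v$.
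- For an edge $e\ni v$, we have $S_{ev}=0$.
- For an edge $e\not\ni v$, the entry $S_{ev}$ counts the endpoints $v'$ of $e$ adjacent to $v$. Each has degree at least two, so the walk $e\to v'\to v$ has weight at least one.

Applying the claim to the columns $y$ and $x$ gives
$$(B^t)_{xy}\le(B^tS)_{xy}=(B^tS)_{yx}\le(B^{t+2})_{yx}.\qquad∎$$

*Proof of Proposition 3.3.* Work on the infinite chain. Give $p_i$ position $i$, give $r_i$ and $s_i$ position $i+\frac12$, and give each simplex the mean position of its vertices. For a shift-invariant matrix $X$ of finite range and $w>0$, define a matrix on the ten shift classes by
$$X(w)_{\sigma\tau}=\sum_{\tau'\text{ a translate of }\tau}X_{\sigma\tau'}\,w^{\operatorname{pos}\tau'-\operatorname{pos}\sigma}.$$
Then $(XY)(w)=X(w)Y(w)$ and $X^\top(w)=X(1/w)^\top$. So if $X$ and $Y$ are symmetric, $\operatorname{tr}(XY)(w)$ is invariant under $w\mapsto1/w$.

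All upward steps have positive weight, every edge steps to both its endpoints, and both triangles step to $pr$. Thus $M(w)$ is irreducible. Let $\lambda(w)$ be its Perron eigenvalue.

*Step 1: the spectrum is asymmetric.* Expand $\operatorname{tr}M(w)^3$ according to the dimensions of the three simplices visited. The blocks $M_{kk}$ within one dimension are symmetric. Up to constants, the patterns $000$, $001$, $011$ and $111$ give the traces of
$$A\cdot A^2,\qquad A^2\cdot\Omega+A\cdot D\Omega,\qquad M_{11}\cdot N^\top\Omega N,\qquad M_{11}\cdot M_{11}^2.$$
All of these are invariant. The patterns $122$ and $222$ stay in one diamond and give constants.

In the pattern $112$, a walk from a triangle to its right translate has the form
$$p_0q_0r_0\to e\to e'\to p_1q_1r_1,\qquad e\in\{p_0q_0,\,q_0r_0\},\quad e'\in\{p_1q_1,\,p_1r_1\}.$$
These walks have total weight $2b\cdot2(c+2u)$. The reversed walks have total weight $(2b+1)\cdot2(c+2u)$, because $p_1r_1$ lies in two triangles. Counting the three starting points,
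$$\operatorname{tr}M(w)^3-\operatorname{tr}M(1/w)^3=-6(c+2u)(w-w^{-1}).$$
Hence $\chi(z,w)=\det(zI-M(w))$ is not invariant under $w\mapsto1/w$.

*Step 2: the degree in $w$ is small.* Let cell $i$ consist of the simplices of diamond $i$ other than the vertex $q_i$. After a diagonal conjugation, $M(w)=w^{-1}M_-+M_0+wM_+$, where $M_\pm$ contain the steps to the neighboring cells.

If $u=0$, the only nonzero rows of $M_+$ are those of $pq$ and $qr$, and they are equal. The same holds for the columns of $M_-$. If $u=1$, the extra steps between vertices add one column to $M_+$ and one row to $M_-$. So both matrices have rank at most $1+u$, and $\chi$ contains only powers $w^j$ with $|j|\le1+u$. Therefore
$$\chi(z,w)-\chi(z,1/w)=(w-w^{-1})\big[E_1(z)+E_2(z)(w+w^{-1})\big],$$
where $E_1,E_2$ are polynomials, not both zero, and $E_2=0$ if $u=0$.

*Step 3: the Perron eigenvalue is asymmetric.* Suppose that $\lambda(w)=\lambda(1/w)$ for all $w>1$. Then the bracket vanishes at $z=\lambda(w)$. The diagonal entry at $pq$ shows that $\lambda(w)\ge w$. If $E_2=0$, then $E_1$ has infinitely many roots, which is impossible. So $u=1$, and for large $w$,
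$$w+w^{-1}=R(\lambda(w)),\qquad R=-E_1/E_2.$$

A step increases position by at most one, with equality only for $p_i\to p_{i+1}$ and $p_iq_i\to p_{i+1}q_{i+1}$. Hence $M(w)/w$ tends to a diagonal matrix of spectral radius one, and $\lambda(w)/w\to1$. Since $R$ is rational, this forces $R(z)=z+O(1)$. Thus $\lambda(w)=w+O(1)$.

However, the principal submatrix of $M(w)$ on $\{p,pq\}$ has diagonal entries at least $w$ and off-diagonal entries at least $\sqrt w$. So $\lambda(w)\ge w+\sqrt w$, a contradiction.

*Step 4: conclusion.* Fix $w>0$ with $\lambda(w)>\lambda(1/w)$. The matrices $B(w^{\pm1})$ are primitive. By Perron–Frobenius and shift invariance, for large $t$,
$$\frac{\sum_k(B^t)_{p_0p_k}w^k}{\sum_k(B^{t+2})_{p_kp_0}w^k}=\frac{(B(w)^t)_{pp}}{(B(1/w)^{t+2})_{pp}}\ge e^{\kappa t}.$$
So for some $k$, the entry $(B^t)_{p_0p_k}$ is positive and at least $e^{\kappa t}(B^{t+2})_{p_kp_0}$. Necessarily $|k|\le t$. The walk along the edges $p_iq_i$ takes at most $|k|+1$ steps, so $(B^{t+2})_{p_kp_0}>0$. Both entries are unchanged on a suitable segment of $O(t)$ diamonds. ∎

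### B.3 Proofs for Section 3.3

Fix a mean scheme with a finite entry $d^*$. On admissible complexes of dimension $d^*$ and bounded degree, the influence walk has the following reachability property.

**(R)** Its positive transition probabilities, including the holding probability, are bounded below. It can move between any two simplices at graph distance $j$ in $O(1+j)$ steps.

Indeed, all upward steps are possible. If $d^*=1$, an edge steps to an endpoint that is not a leaf, and it reaches the other endpoint because $b+u>0$. If $d^*=2$, every vertex has degree at least two and every triangle has a shared edge. So an edge steps to both its endpoints, and a triangle steps to at least one edge.

We use infinite periodic chains: the diamond chain, and paths with leaves attached periodically. Let $\bar\pi$ be the stationary law of the walk modulo the shift. For a function $\phi$ that increases by one under the shift, define the *velocity*
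$$\nu=\sum_\sigma\bar\pi(\sigma)\,(P\phi-\phi)(\sigma).$$
It does not depend on $\phi$, since two choices differ by a periodic function. In particular, $\nu\ne0$ if $P\phi-\phi$ has one sign and is not identically zero. Removing the holding steps only rescales $\nu$.

**Lemma B.1.** *If $\nu\ne0$, then segments of $n$ periods satisfy parts 1–3 of Theorem 3.4, with $x,y$ their end vertices in a suitable order.*

We cut the diamond chain at vertices $p_i$. We cut a tree at path vertices of maximum degree, keeping their leaves.

*Proof.* Orient the chain so that $\nu>0$, with $x$ on the left. The transition probabilities on the segment agree with those of the infinite chain outside end zones $Z_x\ni x$ and $Z_y\ni y$ of bounded size.

Solving the Poisson equation on the finite quotient gives a $\phi$ with $P\phi=\phi+\nu$ on the infinite chain, $\phi(x)=0$ and $\phi(y)=n$. Steps change $\phi$ by $O(1)$. So for small $\kappa$, the function $V=e^{\kappa(n-\phi)}$ satisfies $PV\le\theta V$ outside the zones, for some $\theta<1$. Optional stopping gives
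$$\Pr\nolimits_\sigma(\text{reach }Z_x\text{ before }Z_y)\le Ce^{-\kappa\phi(\sigma)}.\tag{2}$$
By (R), with probability bounded below the walk moves in $O(1)$ steps from $Z_x$ to a state where this bound is at most $1/2$. Hence, from any start,
$$\mathbb E[\text{number of visits to }Z_x\text{ before reaching }Z_y]\le C.\tag{3}$$

*Part 1.* Let $\pi$ be the stationary law on the segment. By (2) and (3), an excursion from $Z_y$ makes at most $Ce^{-\kappa n}$ visits to $Z_x$ in expectation. Thus $\pi(Z_x)\le Ce^{-\kappa n}\pi(Z_y)$. Also $\pi(Z_y)\le C\pi(y)$ by (R). Stationarity gives $\pi(y)P^t(y,Z_x)\le\pi(Z_x)$, so
$$P^t(y,Z_x)\le Ce^{-\kappa n}\quad\text{for all }t.\tag{4}$$

*Part 2.* Write $X_t$ for the walk. Then
$$\mathbb E_yV(X_{t+1})\le\theta\,\mathbb E_yV(X_t)+C+Ce^{\kappa n}P^t(y,Z_x).$$
By (4), $\mathbb E_yV(X_t)$ is bounded. So with probability at least $1/2$, $X_t$ is within a bounded distance of $y$. By (R), $P^t_{yy}\ge1/C$ for all $t$.

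Let $T_y$ be the hitting time of $y$. The expected number of visits to $Z_y$ before $T_y$ is bounded, by (R). By (3), the same holds for $Z_x$. Optional stopping for $\phi$ now gives $n\ge\nu\,\mathbb E_xT_y-C$. So $T_y\le Cn$ with probability at least $1/2$, and the strong Markov property gives part 2.

*Part 3.* By (4), $\Pr_y(T_x\le t)\le Cte^{-\kappa n}$, which gives the lower bound. By (R), any target is reached from any state in $O(n)$ steps with probability $e^{-O(n)}$, which gives the upper bound. ∎

**Lemma B.2.** *If $d^*=1$, some periodic tree has $\nu\ne0$.*

*Proof.* Without holding steps, the walk has the following form.

- From a vertex, it moves to a uniform neighbor with probability $\eta$, and otherwise to a uniform incident edge.
- From an edge, it moves to a uniform endpoint, to a uniform lower neighbor, or to the vertex shared with a uniform lower neighbor. The probabilities are $\xi_0,\xi_1,\xi_2$.

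We use only that $\eta<1$, $0<\xi_1<1$ and $\eta+\xi_0>0$. These conditions also hold in the settings of Remark 3.5.

Take a path $(v_i)_{i\in\mathbb Z}$ with edges $e_i=v_iv_{i+1}$. Attach leaves so that $v_i$ has degree $a_iL$, where $a_i$ repeats $1,2,4$. *Star $i$* consists of $v_i$, its pendant edges and its leaves. Identifying the leaves of each star, likewise its pendant edges, and reducing $i$ modulo three gives a chain on twelve states.

Suppose that $\nu=0$ for infinitely many $L$. As $L\to\infty$, the stars become closed classes and the $e_i$ become transient. Every star carries the same limiting three-state chain, which is irreducible by our conditions. Let $\mu$ be its stationary law. Along a subsequence, the stationary law on star $i$ tends to $a_ig_i\mu$, where the $g_i\ge0$ are not all zero. Put
$$F=\eta\,\mu(\text{center}),\qquad H=(1-\eta)\,\mu(\text{center})+\xi_1\,\mu(\text{pendant edge})>0.$$

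Up to $o(1/L)$, the stationary flow from star $i$ to each of $v_{i\pm1}$ is $Fg_i/L$. The flow to each of $e_{i-1},e_i$ is $Hg_i/L$. Steps between path edges have probability $O(1/L)$, so $e_i$ has mass $H(g_i+g_{i+1})/L+o(1/L)$. From $e_i$, the walk enters star $i+1$ with limiting probability
$$\tfrac12\big(1+(1-\xi_0)z_i\big),\qquad z_i=\frac{a_{i+1}-a_i}{a_{i+1}+a_i}.$$

Choosing $\phi$ to be a step function shows that $\nu$ is the net flow across the cut between $e_i$ and star $i+1$. Multiplying by $L$ and taking the limit,
$$0=Fg_i+\tfrac H2(g_i+g_{i+1})\big(1+(1-\xi_0)z_i\big)-(F+H)g_{i+1}.$$
Equivalently,
$$g_i(1+\vartheta z_i)=g_{i+1}(1-\vartheta z_i),\qquad \vartheta=\frac{H(1-\xi_0)}{2F+H}\in(0,1).$$
So all $g_i$ are positive, and $\prod_i(1+\vartheta z_i)=\prod_i(1-\vartheta z_i)$ over one period. But $(z_i)=(\frac13,\frac13,-\frac35)$, and the two products differ by $2\vartheta(1-\vartheta^2)/15\ne0$. ∎

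**Lemma B.3.** *If $d^*=2$, the diamond chain has $\nu\ne0$.*

*Proof. Case $\ell=0$.* Without holding steps, vertices behave as in Lemma B.2, with $\eta<1$. An edge moves to a uniform endpoint, upper neighbor or containing triangle with probabilities $\zeta_0>0$, $\zeta_1\ge0$ and $\zeta_2>0$. A triangle moves to a uniform edge.

Let $\pi$ be the stationary law of this walk on a single diamond $pqrs$. In the chain, the walk can change diamonds only through a vertex $p_i$. From there it steps into the right diamond with probability $3/5$ and into the left with probability $2/5$. On the single diamond,
$$\pi(p)\Pr\nolimits_p(\text{hit }q\text{ before returning})=\pi(q)\Pr\nolimits_q(\text{hit }p\text{ before returning}).$$
If $\nu=0$, the walk observed on the vertices $p_i$ is unbiased. Hence $\pi(p)/3=\pi(q)/2$. Call this value $g$.

By symmetry, $\pi(v)=g\,d_v$ for all four vertices, with degrees taken in the diamond. The four edges other than $pr$ share a common mass $o$. Balance at a vertex reads
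$$(1-\eta)g\,d_v=\tfrac{\zeta_0}2\sum_{e\ni v}\pi(e).$$
At $q$ this gives $\zeta_0o=2(1-\eta)g$. At $p$ it then gives $\pi(pr)=o$. The triangles therefore have total mass $5\zeta_2o$, and balance at $pr$ reads
$$o=\zeta_0o+2\zeta_1o+\tfrac53\zeta_2o>o,$$
a contradiction.

*Case $\{\mathcal C,\downarrow\}$.* Here $h=(1/\bar\lambda,\,1,\,1/(\bar\lambda-1))$ and $1<\bar\lambda\le3$. On diamond $0$, let $\phi$ take the values $-3,17,5,2$ at $p,q,r,s$, the value $0$ on both triangles, and the edge values in the table below. Extend it by adding $20$ under the shift.

Each vertex value is the mean of the incident edge values. A triangle steps only to the other triangle or to $pr$. So $P\phi=\phi$ on vertices and triangles. At an edge $e$,
$$\rho\,(P\phi-\phi)(e)=\frac{J_0}{\bar\lambda}+J_1-\frac{\phi(e)}{\bar\lambda-1},$$
where
$$J_0=\sum_{v\in e}\frac{d_v-1}{m_e}\big(\phi(v)-\phi(e)\big),\qquad J_1=\sum_{v\in e}\frac{d_v}{m_e}\big(\phi(v)-\phi(e)\big).$$

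| $e$ | $pr$ | $ps$ | $rs$ | $pq$ | $qr$ |
|---|---|---|---|---|---|
| $\phi(e)$ | $0$ | $0$ | $4$ | $7$ | $11$ |
| $J_0$ | $-1/3$ | $-2$ | $0$ | $0$ | $2$ |
| $J_1$ | $0$ | $-11/5$ | $-1/3$ | $0$ | $2$ |

The drift is negative at every edge. At $qr$, the expression is at most $2+2-11/2$. Hence $\nu<0$. ∎

*Proof of Theorem 3.4.* Combine Lemma B.1 with Lemmas B.2 and B.3. Appendix C gives the tree of maximum degree four. ∎

### B.4 Proofs for Section 4

*Proof of Proposition 4.1.* For part 1, let $j$ be the maximum of $\lceil n/k\rceil$ and a large constant. Form a *well* by gluing two segments of $j$ periods from Lemma B.1 at their ends $y$. Glue $2k+1$ wells in a row at their ends $x$. Gluing changes transition probabilities only in end zones of bounded size.

The new pairs have at most $2k$ endpoints. So some well contains none of them, except possibly at its two outer vertices. Start at its center. By (2), each departure from the central zone reaches an outer zone before returning with probability at most $Ce^{-\kappa j}$. Reaching an outer vertex therefore takes expected time at least $e^{\kappa j}/C$.

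For part 2, choose a maximal set of vertices at pairwise distance greater than $2\lceil n/k\rceil$. The balls of radius $\lceil n/k\rceil$ around them are disjoint and contain at least $n/k$ vertices each. So the set has at most $k$ elements. Join them by a balanced binary tree. By (R), any target can now be reached in $O(n/k+\log k)$ steps, each of probability bounded below. Repeated trials give the bound. ∎

*Proof of Proposition 4.2.* Let $M^\circ$ be the influence matrix before normalization. Its entries are $c+u|\sigma|$ for $\sigma\prec\tau$ and $b+\ell$ for $\tau\prec\sigma$. Its blocks within one dimension are symmetric. With
$$\Pi_\sigma=\prod_{j=1}^{|\sigma|-1}\frac{c+uj}{b+\ell},$$
the conductances $\Pi_\sigma M^\circ_{\sigma\tau}$ are symmetric, and the normalized matrix is their random walk. Since the dimension is at most $\Delta$, the nonzero conductances and their sums at each simplex lie between two positive constants. Reciprocity follows as in Appendix B.1.

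The commute time of a reversible walk is the sum of its conductances over ordered pairs times the effective resistance (Chandra et al., 1989). This sum is comparable to the number of edges of the underlying graph $G$, so it remains to compare resistances.

The network contains the subdivision of $G$, so its resistances between vertices are at most $C$ times those of $G$. Conversely, extend a function on vertices to simplices by averaging. The vertices of two adjacent simplices lie within distance two in $G$. As degrees are bounded, the extension multiplies the Dirichlet energy by at most $C$. Dirichlet's principle gives the reverse inequality. ∎

## C Worked Example: A One-Way Tree of Degree Four

Use mean aggregation with all four relations. On a tree with at least two edges, every row of $M$ sums to three, so $P=B/(\gamma+3)$. Explicitly,
$$(M\phi)(v)=\frac1{d_v}\sum_{v'\sim v}\big(\phi(v')+2\phi(vv')\big),$$
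$$(M\phi)(e)=\sum_{v\in e}\Big(\frac12+\frac{d_v-1}{m_e}\Big)\phi(v)+\frac1{m_e}\sum_{e'\sim e}\phi(e').$$

Take an infinite path and attach $0,1,2,0,1,2,\dots$ leaves to its successive vertices. Name the path vertices in one period $v_2,v_3,v_4$ after their degrees, and let $v_2'$ be the next one. Define $\phi$ by the table, adding $62366$ under the shift.

| Simplex | $\phi$ | $M\phi-3\phi$ |
|---|---|---|
| $v_2$ | 0 | 0 |
| $v_2v_3$ | 13332 | 0 |
| $v_3$ | 22384 | 0 |
| pendant edge at $v_3$ | 22657 | 0 |
| leaf at $v_3$ | 22566 | 0 |
| $v_3v_4$ | 32892 | 0 |
| $v_4$ | 41128 | 0 |
| pendant edges at $v_4$ | 40999 | 0 |
| leaves at $v_4$ | 41042 | 0 |
| $v_4v_2'$ | 48461 | $897/2$ |

The drift is nonnegative and not identically zero, so $\nu>0$. By Lemma B.1, on a segment of $n$ periods the left end has normalized sensitivity bounded below to the right end once the depth reaches $Cn$. The normalized sensitivity of the right end to the left end is at most $Ce^{-\kappa n}$ at every depth.
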